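# The exact maximum asymptotic bias of S-estimates for regression over (c, γ)-neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a variational formula for the maximum asymptotic bias of a regression S-estimate over (c, γ)-neighborhoods, which include ε-contamination, total variation and Rieder's neighborhoods. The errors are symmetric and strictly unimodal, and the regressors put no mass on hyperplanes. Elliptical regressors are not required, and an intercept is allowed. Below the breakdown point, the formula is exact for every (c, γ) if the bounded loss increases strictly until it reaches its supremum. For other monotone losses it is exact except for at most countably many γ for each c. For strictly increasing losses and γ > 0, we show that the upper bound of Ando and Kimura is not attained outside the ε-contamination case, and that their lower bound then fails. At the normal model we obtain the sharp small-neighborhood expansion for smooth losses, and we prove a closed formula for the LMS-estimate when c ≤ 1 or γ ≥ 1/4. It follows that, at this model, jump functions are not minimax over small total variation neighborhoods.

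*AMS subject classifications:* Primary 62F35; Secondary 62J05.

*Key words:* S-estimate, LMS-estimate, maximum asymptotic bias, total variation, special capacity, minimax theorem.

## 1. Introduction.

A small fraction of bad observations can move the least squares estimate arbitrarily far. The S-estimates of Rousseeuw and Yohai (1984) avoid this by minimizing a robust scale of the residuals, defined through a bounded loss ρ and a constant b. The least median of squares (LMS-) estimate of Rousseeuw (1984) is the case of a jump function with b = 1/2.

Martin, Yohai and Zamar (1989) found the maximum asymptotic bias of S-estimates over ε-contamination neighborhoods for elliptical regressors. They also proved that a jump function minimizes it, a result extended by Yohai and Zamar (1993). Berrendero and Zamar (2001) allowed an intercept and non-elliptical regressors, and Berrendero, Mendes and Tyler (2007) treated MM- and CM-estimates. In these papers, mass is only added to a multiple of the model distribution.

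The (c, γ)-neighborhoods of Ando and Kimura (2002a) also allow mass to be deleted selectively. The main theorem of Ando and Kimura (2002b) states lower and upper bounds for the maximum bias of S-estimates over these neighborhoods. That report also states that the bounds coincide for jump functions at the normal model when c < 1. Ando and Kimura (2015) consider more estimates and more general regressors, again giving bounds. We know of no exact result for a general loss.

Our aim is to determine the maximum bias itself. Deletion destroys the symmetry of the model, so a biased fit must be compared with all other fits, and not only with the true one. We make these comparisons simultaneously by duality. Under conditions A1–A3 of Section 2, and below the breakdown point, the results are as follows.

1. Theorem 3.1 gives the maximum bias for every (c, γ) when ρ increases strictly until it reaches its supremum. For other ρ it gives the maximum bias for all but countably many γ, for each c. The formula is variational. It becomes finite-dimensional for smooth ρ, square integrable regressors and a small deleted fraction (Theorem 3.2).
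2. For spherical regressors without intercept, strictly increasing ρ, γ > 0 and c > 1 − γ, the maximum bias is strictly below both bounds of Ando and Kimura (2002b) (Proposition 3.1).
3. For jump functions, an explicit formula holds for all c when γ ≥ b/2 (Theorem 3.3). At the normal model it also holds when b ≤ 1/2 and c ≤ 1, but it fails for some other parameters (Theorem 4.3).
4. At the normal model, we find the leading term of the maximum bias of smooth S-estimates over small neighborhoods (Theorem 4.2). Over shrinking total variation neighborhoods, the best jump function loses a factor √2 (Corollary 4.1).

Our comments on Ando and Kimura (2002b) concern the technical report. We have not examined the proofs in its journal version or in the 2015 report.

Section 2 fixes the notation. Section 3 contains the general results and Section 4 those for the normal model. The proofs are in Section 5.

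## 2. Preliminaries.

Let $y=\theta_0^\top z+u$, where $u\sim F_0$ is independent of the regressor $x\sim G_0$ in $R^p$. Here $z=x$ in the model without intercept, and $z=(1,x^\top)^\top$ in the model with intercept. We write $|\theta|$ for the Euclidean norm of $\theta$ and $\|\theta\|$ for that of its slope part. By equivariance we take $\theta_0=0$ and measure bias by $\|\cdot\|$. The law of $(y,x)$ is $H_0$, and $E$ and $\Pr$ refer to $H_0$.

The following conditions are assumed throughout.

**A1.** $\rho$ is even, nondecreasing on $[0,\infty)$ and continuous at $0$, with $\rho(0)=0$ and $\rho(\infty)=1$.

**A2.** $F_0$ has an even continuous density $f_0$, strictly decreasing on $[0,\infty)$.

**A3.** $\Pr(\theta^\top z=0)=0$ for every $\theta\ne0$.

Two further conditions are used only where stated. Tukey's biweight satisfies both.

**A4.** $\rho$ is strictly increasing on $\{u\ge0:\rho(u)<1\}$.

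**A5.** $\rho$ has bounded continuous first and second derivatives.

Fix $0<b<1$. For a finite measure $\mu$ and a distribution $H$ put
$$
r_\theta=y-\theta^\top z,\qquad \rho_{\theta,s}=\rho(r_\theta/s),\qquad L_\mu(\theta,s)=\int\rho_{\theta,s}\,d\mu,
$$
$$
S(\theta,H)=\inf\{s>0:L_H(\theta,s)\le b\}.
$$
The set $T(H)$ of S-estimates consists of the limits of sequences minimizing $S(\cdot,H)$. For $\gamma\ge0$ and $c\ge1-\gamma$, define
$$
\mathcal P(c,\gamma)=\{H:H(A)\le cH_0(A)+\gamma\ \text{ for all Borel sets }A\},
$$
$$
B(c,\gamma)=\sup\{\|\theta\|:\theta\in T(H),\ H\in\mathcal P(c,\gamma)\}.
$$
The cases $c=1-\gamma$, $c=1$ and $c\le1$ give the contamination, total variation and Rieder (1977) neighborhoods, respectively. The breakdown point under contamination is $\min(b,1-b)$, so **we always assume $\gamma<\min(b,1-b)$**.

Let $\lambda=(c+\gamma-1)/c$, and let $\mathcal N$ be the set of measures $0\le\mu\le cH_0$ of mass $1-\gamma$. Equivalently, $\mu=c(H_0-W)$, where the deleted part satisfies $0\le W\le H_0$ and has mass $\lambda$.

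**Proposition 2.1** (Ando and Kimura, 2002a). *$\mathcal P(c,\gamma)$ consists of the measures $\mu+\gamma K$ with $\mu\in\mathcal N$ and $K$ a probability distribution.*

We give $\mathcal N$ the weak* topology of the densities in $L^\infty(H_0)$, in which it is compact and metrizable. For a bounded variable $Z$ with quantile function $Q_Z$ under $H_0$, define the trimmed integral
$$
\Lambda[Z]=c\int_0^{1-\lambda}Q_Z(u)\,du=\min_{\mu\in\mathcal N}\int Z\,d\mu. \tag{2.1}
$$
The second equality is the Neyman–Pearson lemma.

## 3. The exact maximum asymptotic bias.

Call a triple $(\mu,\theta,s)$ with $\mu\in\mathcal N$ and $s>0$ *feasible* if
$$
L_\mu(\theta,s)\le b\qquad\text{and}\qquad L_\mu(\zeta,s)\ge b-\gamma\quad\text{for all }\zeta. \tag{3.1}
$$

**Lemma 3.1.** *The feasible triples form a compact set. If $H=\mu+\gamma K$ with $\mu\in\mathcal N$, then $\sigma=\inf_\theta S(\theta,H)$ lies in $(0,\infty)$, every minimizing sequence is bounded, and $(\mu,\theta,\sigma)$ is feasible for each $\theta\in T(H)$.*

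The converse direction uses the remote leverage point of Martin, Yohai and Zamar (1989).

**Lemma 3.2.** *Let $\mu\in\mathcal N$ and $0\le t<\|\theta\|$. Suppose that $L_\mu(\theta,s)<b$, and that $L_\mu(\zeta,s)>b-\gamma$ whenever $\|\zeta\|\le t$. Then there is $H\in\mathcal P(c,\gamma)$ such that every element of $T(H)$ has bias at least $t$.*

We now eliminate $\mu$. Define
$$
\Delta(\theta,s)=\inf_{a,\pi}\Big\{(1-a)b-a(b-\gamma)-\Lambda\Big[(1-a)\rho_{\theta,s}-a\int\rho_{\zeta,s}\,\pi(d\zeta)\Big]\Big\}, \tag{3.2}
$$
where $0\le a\le1$ and $\pi$ ranges over the finitely supported distributions on the parameter space. This involves only trimmed integrals under the model.

**Lemma 3.3.** *We have*
$$
\Delta(\theta,s)=\max_{\mu\in\mathcal N}\min\Big\{b-L_\mu(\theta,s),\ \inf_\zeta L_\mu(\zeta,s)-b+\gamma\Big\}.
$$

With $\sup\emptyset=0$, put
$$
B^+(c,\gamma)=\max\{\|\theta\|:\Delta(\theta,s)\ge0\text{ for some }s>0\},
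$$
$$
B^-(c,\gamma)=\sup\{\|\theta\|:\Delta(\theta,s)>0\text{ for some }s>0\}.
$$
By Lemmas 3.1 and 3.3, $B^+$ is the largest $\|\theta\|$ occurring in a feasible triple. The following is our main result.

**Theorem 3.1.**

(i) *We have $B^-\le B\le B^+$ and*
$$
\lim_{\gamma_1\downarrow\gamma}B(c,\gamma_1)=B^+(c,\gamma).
$$
*For each $c$, $B(c,\gamma)=B^+(c,\gamma)$ for all but countably many $\gamma$.*

(ii) *Under* A4, *for every $(c,\gamma)$,*
$$
B(c,\gamma)=\begin{cases}B^-(c,\gamma),&\text{if }\gamma>0\text{ and }\rho<1\text{ everywhere},\\ B^+(c,\gamma),&\text{otherwise.}\end{cases}
$$

**Remark 3.1.** When $\lambda=0$, the set $\mathcal N$ contains only $(1-\gamma)H_0$, and the infimum in Lemma 3.3 is attained at $\zeta=0$. We then recover the formulas of Martin, Yohai and Zamar (1989) and Berrendero and Zamar (2001). For any $\lambda$, only the second case of (ii) uses the convention that $B$ counts all tied minimizers.

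For a smooth loss and a small deleted fraction, one competing fit is enough.

**Theorem 3.2.** *Assume* A5 *and $E|z|^2<\infty$, and let $\gamma_1<\min(b,1-b)$. There is $\lambda_0>0$ such that, for $\gamma\le\gamma_1$ and $\lambda\le\lambda_0$, restricting $\pi$ in (3.2) to point masses changes neither $B^+$ nor $B^-$.*

*If also $G_0$ is spherical and there is no intercept, then $B^+$ is the largest $t$ for which some $s>0$ satisfies*
$$
\Lambda\Big[(1-a)\rho\Big(\frac{y-tx_1}{s}\Big)-a\rho\Big(\frac{y-vx_1}{s}\Big)\Big]\le(1-a)b-a(b-\gamma)\quad\text{for all }a\in[0,1],\ v\in R. \tag{3.3}
$$

We next compare Theorem 3.1 with the main theorem of Ando and Kimura (2002b). In their setting $G_0$ is spherical, there is no intercept, and $\rho$ is strictly increasing on $[0,\infty)$. Let $g^-(t,s)$ and $g^+(t,s)$ be the minimum and maximum of $L_\mu(\theta,s)$ over $\mathcal N$, for $\|\theta\|=t$. Call a function *regular* if it is continuous, strictly increasing in $t$ and strictly decreasing in $s$. Their Lemma 3.1 shows that $g^\pm$ are regular. Their upper bound $\overline B$ is defined by
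$$
g^+(0,s^*)=b-\gamma,\qquad g^-(\overline B,s^*)=b. \tag{3.4}
$$

For the lower bound they take families $\mu_{s,\theta}\in\mathcal N$ under which the law of $r_\theta/s$ depends on $\theta$ only through $\|\theta\|$, and for which $g(\|\theta\|,s)=L_{\mu_{s,\theta}}(\theta,s)$ is regular. The bound $\underline B$ is the supremum, over these families, of the $t$ determined by $g(0,s)=b-\gamma$ and $g(t,s)=b$.

**Proposition 3.1.** *In this setting, if $\gamma>0$ and $\lambda>0$, then $B<\underline B=\overline B$.*

Thus $\underline B$ is not a lower bound. The reason is that a family may delete different mass for different fits, whereas a distribution in the neighborhood deletes the same mass for all of them.

For the jump function $\rho(u)=1\{|u|\ge1\}$, a single deletion can often serve all fits. We construct it by reflecting the tails of $f_0$, as in the method of images. Define $q>0$ by $c\Pr(|y|\ge q)=b-\gamma$, and put
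$$
D(v)=\Pr(|y|<q)-\Pr(|y-v|<q),
$$
$$
w(y)=\{f_0(y)-f_0(2q-|y|)\}1\{|y|<q\},\qquad M(v)=\int_{|y-v|\ge q}w(y)\,dy .
$$

**Theorem 3.3.** *Let $\rho$ be the jump function and $\gamma>0$. Let $\bar\theta$ maximize $\|\theta\|$ subject to*
$$
c\,ED(\theta^\top z)\le c-1+2\gamma. \tag{3.5}
$$
*Then $B\le B^+\le\|\bar\theta\|$. All three are equal if*
$$
EM(\bar\theta^\top z)>\lambda. \tag{3.6}
$$
*Condition (3.6) holds for every $c$ when $\gamma\ge b/2$.*

## 4. The normal distribution model.

In this section $H_0=N(0,I_{p+1})$ and there is no intercept. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $h(s)=E\rho(y/s)$. Rotational invariance removes the case distinction in Theorem 3.1(ii).

**Theorem 4.1.** *At the normal model, under* A4, *$B(c,\gamma)=B^+(c,\gamma)$ for every $(c,\gamma)$, however ties between minimizers are broken.*

Define $s_0$ by $h(s_0)=b$, and let
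$$
A=E[\rho(y/s_0)(y^2-1)],\qquad m=\sup|\rho'|/s_0,\qquad \ell(\lambda)=\lambda\sqrt{2\log(1/\lambda)},\quad \ell(0)=0 .
$$

**Theorem 4.2.** *At the normal model, under* A4 *and* A5, *with $\rho$, $b$ and $p$ fixed,*
$$
B(c,\gamma)=(1+o(1))\Big\{\sqrt{\frac{2\gamma}{A}}+\frac mA\,\ell(\lambda)\Big\}\qquad\text{as }\gamma+\lambda\to0. \tag{4.1}
$$

**Remark 4.1.** For $s$ near $s_0$ and bounded $t$,
$$
g^+(0,s)=c\{h(s)+o(\lambda)\},\qquad g^-(t,s)=c\{h(s/\sqrt{1+t^2})-\lambda+o(\lambda)\}.
$$
Since $-s_0h'(s_0)=A$, (3.4) gives $\overline B\sim\sqrt{2(\gamma+\lambda)/A}$. This exceeds (4.1) by a factor $\sqrt2$ for total variation, where $\lambda=\gamma$. It has the wrong order when $\gamma=o(\lambda)$.

For the jump function, (3.5) gives $\|\bar\theta\|=J(c,\gamma)$, where
$$
J^2(c,\gamma)=\left[\frac{\Phi^{-1}\big(1-\frac{b-\gamma}{2c}\big)}{\Phi^{-1}\big(\frac12+\frac{1-b-\gamma}{2c}\big)}\right]^2-1. \tag{4.2}
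$$

**Theorem 4.3.** *At the normal model, let $\rho$ be the jump function and $\gamma>0$.*

(i) *$B=J$ if $\gamma\ge b/2$, and also if $b\le1/2$ and $c\le1$.*

(ii) *For fixed $b$ and $\gamma<b/3$, $B<J$ for all sufficiently large $c$.*

(iii) *If $b=1-2\gamma$ and $c=1-\gamma/2$, then $B<J$ for all sufficiently small $\gamma$.*

**Remark 4.2.** Expression (4.2) is due to Ando and Kimura (2002b). Their Theorem 4.1 asserts $B=J$ for all $b$ when $c<1$, by an argument resting on their lower bound. Part (iii) shows that this assertion is false in general. Part (i) proves it for $b\le1/2$, including total variation. It also shows that the LMS upper bounds in their Table 2 are attained for $\gamma\ge1/4$. We have no closed form in cases (ii) and (iii), where Theorem 3.1(i) applies.

Finally, the minimax property of jump functions does not carry over from contamination to total variation.

**Corollary 4.1.** *At the normal model, as $\gamma\downarrow0$,*
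$$
\inf_{\rho,\,b}B^2(1,\gamma)\sim\frac{\gamma}{\phi(1)},\qquad \inf_{b,\ \rho\text{ the jump function}}B^2(1,\gamma)\sim\frac{2\gamma}{\phi(1)} .
$$
*Here $b$ ranges over $(\gamma,1-\gamma)$, and the first infimum is over all $\rho$ satisfying* A1.

## 5. Proofs.

We first record four facts.

**(F1)** *$L_{H_0}(\theta,s)>L_{H_0}(0,s)$ for $\theta\ne0$.* Indeed, $E\rho((y-v)/s)$ is a mixture over $a>0$ of the probabilities $\Pr(|y-v|\ge a)$. Each is strictly increasing in $|v|$ by A2, and A3 applies.

**(F2)** *$L_\mu(\theta,s)$ is jointly continuous in $(\mu,\theta,s)$ on $0\le\mu\le cH_0$.* Since $\rho$ has countably many discontinuities and $r_\theta$ has no atoms, the map $(\theta,s)\mapsto\rho_{\theta,s}$ is continuous into $L^1(H_0)$. This gives the claim.

**(F3)** *There is a compact interval $I\subset(0,\infty)$ such that, for all $\mu\in\mathcal N$,*
$$
L_\mu(\theta,s)>b\ \text{ for all }\theta\text{ if }s<\min I,\qquad L_\mu(0,s)<b-\gamma\ \text{ if }s>\max I.
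$$
*Moreover, $L_\mu(\theta,s)\to1-\gamma>b$ as $|\theta|\to\infty$, uniformly in $\mu$ and in bounded $s$. These statements are uniform for bounded $c$ and $\gamma\le\gamma_1<\min(b,1-b)$.*

To see this, use
$$
0\le1-\gamma-L_\mu(\theta,s)\le cE(1-\rho_{\theta,s}),\qquad L_\mu(0,s)\le cE\rho_{0,s}.
$$
The last bound tends to zero as $s\to\infty$. By (F1), the first tends to zero as $s\to0$, uniformly in $\theta$. It also tends to zero as $|\theta|\to\infty$, because A3 gives $|\theta^\top z|\to\infty$ almost surely along any sequence on which $\theta/|\theta|$ converges.

**(F4)** *Under* A4, *if $L_\mu(\theta,s)\ge d$ with $d<1-\gamma$, then $L_\mu(\theta,s_1)>d$ for all $s_1<s$.* This is clear if $L_\mu(\theta,s)=1-\gamma$. Otherwise $\{r_\theta\ne0,\ \rho_{\theta,s}<1\}$ has positive $\mu$-measure, and the integrand increases strictly on it.

**Proof of Lemma 3.1.** The feasible set is closed by (F2). By (F3), a feasible triple has $s\in I$ and $\theta$ in a fixed bounded set. This proves compactness.

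Since $L_\mu\le L_H\le L_\mu+\gamma$, (F3) gives $\sigma\in I$. Let $\theta_n$ be a minimizing sequence. For each $s>\sigma$ we eventually have $L_\mu(\theta_n,s)\le b$, so $\theta_n$ is bounded. For any limit point $\theta$, letting $n\to\infty$ and then $s\downarrow\sigma$ gives $L_\mu(\theta,\sigma)\le b$.

For $s<\sigma$ and every $\zeta$,
$$
b<L_H(\zeta,s)=L_\mu(\zeta,s)+\gamma L_K(\zeta,s). \tag{5.1}
$$
Letting $s\uparrow\sigma$ gives $L_\mu(\zeta,\sigma)\ge b-\gamma$. □

**Proof of Lemma 3.2.** By (F3), choose $R$ such that $L_\mu(\zeta,s)>b$ for $|\zeta|>R$. Let $K_n$ be the unit mass at the point where $x$ is $n$ times the slope part of $\theta$ and $r_\theta=0$. Put $H_n=\mu+\gamma K_n$. On the compact set $C=\{\zeta:\|\zeta\|\le t,\ |\zeta|\le R\}$, the residual at this point satisfies
$$
r_\zeta\ge n\|\theta\|(\|\theta\|-t)-|\theta|-R\longrightarrow\infty. \tag{5.2}
$$
Hence $L_{H_n}(\cdot,s)\to L_\mu(\cdot,s)+\gamma$ uniformly on $C$, and the minimum of the limit on $C$ exceeds $b$. For large $n$, therefore, $S(\zeta,H_n)\ge s$ whenever $\|\zeta\|\le t$.

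On the other hand, $L_{H_n}(\theta,\cdot)=L_\mu(\theta,\cdot)$ is continuous, so $S(\theta,H_n)<s$. Every minimizing sequence thus eventually has bias greater than $t$. □

**Proof of Lemma 3.3.** With $\nu=a\pi$, the minimum in the statement is the infimum over $(a,\nu)$ of
$$
F(\mu;a,\nu)=(1-a)\{b-L_\mu(\theta,s)\}+\int L_\mu(\zeta,s)\,\nu(d\zeta)-a(b-\gamma).
$$
We use the following case of Fan's (1953) minimax theorem. If $X$ is compact, Hausdorff and convex, $Y$ is convex, and $F$ is affine in each argument and continuous in the first, then $\max_X\inf_YF=\inf_Y\max_XF$. Take $X=\mathcal N$ and let $Y$ be the set of pairs $(a,\nu)$. By (2.1), $\max_\mu F$ is the expression in braces in (3.2). □

**Proof of Theorem 3.1.** (i) Lemmas 3.1–3.3 give $B^-\le B\le B^+$.

Let $(\mu,\theta,s)$ be feasible and $\gamma<\gamma_1<\min(b,1-b)$. The measure $\mu_1=\frac{1-\gamma_1}{1-\gamma}\mu$ belongs to the set $\mathcal N$ for $(c,\gamma_1)$, and
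$$
L_{\mu_1}(\theta,s)<b,\qquad \inf_\zeta L_{\mu_1}(\zeta,s)\ge\frac{(1-\gamma_1)(b-\gamma)}{1-\gamma}>b-\gamma_1 .
$$
Consequently
$$
B(c,\gamma)\le B^+(c,\gamma)\le B^-(c,\gamma_1)\le B(c,\gamma_1)\le B^+(c,\gamma_1).
$$
Now take feasible triples attaining $B^+(c,\gamma_1)$ and let $\gamma_1\downarrow\gamma$. By (F2) and (F3), every sequence of them has a subsequence converging to a triple feasible for $(c,\gamma)$. Thus $\limsup B^+(c,\gamma_1)\le B^+(c,\gamma)$, which proves the limit formula. The display also shows that $B(c,\cdot)$ is monotone, so it has at most countably many discontinuities.

(ii) First let $\gamma>0$ and $\rho<1$ everywhere. Take $H=\mu+\gamma K$, $\theta\in T(H)$ and $\sigma$ as in Lemma 3.1. For $\sigma/2<s<\sigma$ we have $L_K(\zeta,s)\le L_K(\zeta,\sigma/2)<1$. Hence (5.1) gives $L_\mu(\zeta,\sigma)>b-\gamma$ for every $\zeta$.

By (F2) and (F3), $\inf_\zeta L_\mu(\zeta,s)>b-\gamma$ for $s$ slightly larger than $\sigma$. For such $s$, (F4) gives $L_\mu(\theta,s)<b$. Therefore $\Delta(\theta,s)>0$, and $B\le B^-$.

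Next suppose that $\gamma=0$ or that $\rho$ attains the value $1$. Let $(\mu,\theta,s)$ be feasible and $0\le t<\|\theta\|$, and take $C$ and $H_n$ as in the proof of Lemma 3.2. For large $n$, (5.2) and (F4) give
$$
L_{H_n}(\zeta,s_1)=L_\mu(\zeta,s_1)+\gamma>b\qquad(\zeta\in C,\ s_1<s).
$$
Thus $S(\zeta,H_n)\ge s\ge S(\theta,H_n)$ whenever $\|\zeta\|\le t$. Some minimizing sequence therefore lies in $\{\|\zeta\|>t\}$. It is bounded by Lemma 3.1, so $B\ge t$. Hence $B\ge B^+$. □

**Proof of Theorem 3.2.** Take $\lambda_0\le1/2$, so that $c\le2$, and let $I$ be as in (F3). For $s\notin I$, the expression in (3.2) is negative for $a=0$ or for $(a,\pi)=(1,\delta_0)$. So only $s\in I$ matters.

The Hessian of $L_{H_0}(\cdot,s)$ at $0$ is $s^{-2}E\rho''(y/s)\,Ezz^\top$. It is positive definite by A3 and
$$
E\rho''(y/s)=-2s\int_0^\infty\rho'(y/s)\,df_0(y)>0 .
$$
Choose a closed ball $U$ about $0$ such that the Hessian is uniformly positive definite on $U\times I$. By (F1)–(F3),
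$$
\delta=\inf_{\zeta\notin U,\ s\in I}\{L_{H_0}(\zeta,s)-L_{H_0}(0,s)\}>0.
$$

Write $L_\mu=c(L_{H_0}-L_W)$. Here $0\le L_W\le\lambda$. The Hessian of $L_W$ is bounded by a constant times $\int|z|^2dW$, which tends to zero with $\lambda$, uniformly in $W$. Hence, for a sufficiently small $\lambda_0<\delta$, every $L_\mu(\cdot,s)$ is convex on $U$ and attains its global minimum in $U$.

The proof of Lemma 3.3 now shows that $\pi$ may be restricted to $U$. By Jensen's inequality, replacing such a $\pi$ by the unit mass at its mean does not increase $F(\mu;a,a\pi)$, for any $\mu$. This proves the first assertion.

In the spherical case take $\theta=te_1$. The function $\zeta\mapsto\max_\mu F(\mu;a,a\delta_\zeta)$ is convex on $U$. It is also invariant under changing the signs of $\zeta_2,\dots,\zeta_p$ simultaneously. So it has a minimizer on the first axis, and (3.3) follows. □

**Proof of Proposition 3.1.** Since $g^-\le g\le g^+$ for every family, $\underline B\le\overline B$. Also $\overline B>0$, because $\gamma>0$. Put
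$$
g_0(t,s)=b-\gamma+\gamma t/\overline B+s^*-s,\qquad g=\min\{g^+,\max(g^-,g_0)\}.
$$
Then $g$ is regular, $g(0,s^*)=b-\gamma$ and $g(\overline B,s^*)=b$. It lies between $g^-$ and $g^+$. So it is realized by convex combinations of the two extremal measures, with weights depending only on $(\|\theta\|,s)$. Hence $\underline B=\overline B$.

Suppose that a feasible triple has $\|\theta\|\ge\overline B$. From $L_\mu(0,s)\ge b-\gamma$ we get $s\le s^*$, and then
$$
b\ge L_\mu(\theta,s)\ge g^-(\|\theta\|,s)\ge g^-(\overline B,s^*)=b .
$$
Thus $s=s^*$, and $\mu$ both minimizes $L_\mu(\theta,s^*)$ and maximizes $L_\mu(0,s^*)$.

Because $\rho$ is strictly increasing, these extremal measures are unique. They are the restrictions of $cH_0$ to sets $\{|r_\theta|<a_1\}$ and $\{|y|>a_2\}$, where $a_1<\infty$ since $\lambda>0$. They differ, because $\Pr(|r_\theta|>a_1,\ |y|>a_2)>0$. This contradiction gives $B\le B^+<\overline B$. □

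**Proof of Theorem 3.3.** The function $D$ is continuous and strictly increasing in $|v|$, and
$$
cD(\infty)=c\Pr(|y|<q)=c-b+\gamma>c-1+2\gamma>0.
$$
By A3, $\bar\theta$ therefore exists, has $\|\bar\theta\|>0$, and gives equality in (3.5). A feasible triple has $s\le q$ and
$$
1-b-\gamma\le\mu(|r_\theta|<s)\le c\Pr(|r_\theta|<q), \tag{5.3}
$$
which implies (3.5). Hence $B^+\le\|\bar\theta\|$.

By A2, $0\le w<f_0$. The functions $D$ and $M$ are even and vanish at $0$. For $v>0$ we have $D'(v)=f_0(v-q)-f_0(v+q)$, while
$$
M'(v)=\begin{cases}D'(v),&v<q,\\ f_0(v-q)-f_0(3q-v),&q<v<2q,\\ 0,&v>2q.\end{cases}
$$
So $D-M$ vanishes on $[0,q]$ and is nondecreasing beyond. Evaluating its limit at infinity gives
$$
0\le D(v)-M(v)\le\Pr(q<|y|<2q)\,1\{|v|>q\}. \tag{5.4}
$$
Since equality holds in (3.5), condition (3.6) is equivalent to
$$
c\,E(D-M)(\bar\theta^\top z)<\gamma. \tag{5.5}
$$
By (5.4) the left side is less than $b-\gamma$. Thus (3.6) holds when $\gamma\ge b/2$.

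Now assume (3.6). Let $\theta=(1-\varepsilon)\bar\theta$, with $\varepsilon>0$ so small that $EM(\theta^\top z)>\lambda$. Define
$$
W(dy,dx)=\frac{\lambda}{EM(\theta^\top z)}\,w(y)\,1\{|r_\theta|\ge q\}\,dy\,G_0(dx),\qquad \mu=c(H_0-W)\in\mathcal N .
$$
For any deleted part of mass $\lambda$ and every $\zeta$,
$$
\mu(|r_\zeta|<q)=1-b+c\{W(|r_\zeta|\ge q)-ED(\zeta^\top z)\}. \tag{5.6}
$$
For our choice, $W(|r_\zeta|\ge q)\le EM(\zeta^\top z)\le ED(\zeta^\top z)$. Hence $L_\mu(\zeta,q)\ge b-\gamma$ for all $\zeta$. Also
$$
\mu(|r_\theta|<q)=c\Pr(|r_\theta|<q)>1-b-\gamma,
$$
so $L_\mu(\theta,q)<b$.

The density $d\mu/dH_0$ is positive, so each $L_\mu(\zeta,\cdot)$ is strictly decreasing. Lemma 3.2 therefore applies with $s$ slightly below $q$ and any $t<\|\theta\|$. Letting $\varepsilon\to0$ completes the proof. □

**Proof of Theorem 4.1.** Let $(\mu,\theta,s)$ be feasible and $0\le t<\|\theta\|$. We may take $\theta=t_0e_1$ with $t_0>t$. Let $\tilde\mu\in\mathcal N$ be the image of $\mu$ under the rotation
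$$
(y,x_1)\mapsto(y\cos\varepsilon-x_1\sin\varepsilon,\ y\sin\varepsilon+x_1\cos\varepsilon).
$$
Put $d(\zeta)=\cos\varepsilon-\zeta_1\sin\varepsilon$. When $d(\zeta)>0$,
$$
L_{\tilde\mu}(\zeta,\tilde s)=L_\mu\big(\zeta^\circ,\tilde s/d(\zeta)\big),\qquad \zeta^\circ=\frac{(\sin\varepsilon+\zeta_1\cos\varepsilon,\ \zeta_2,\dots,\zeta_p)}{d(\zeta)} .
$$
The vector $\tilde\theta=\tan(\arctan t_0-\varepsilon)e_1$ satisfies $\tilde\theta^\circ=\theta$. For small $\varepsilon>0$ we have $\|\tilde\theta\|>t$, and we can choose $\tilde s$ with
$$
0<s\,d(\tilde\theta)<\tilde s<s(\cos\varepsilon-t\sin\varepsilon).
$$
Then $\tilde s/d(\tilde\theta)>s$, while $\tilde s/d(\zeta)<s$ for $\|\zeta\|\le t$. By (3.1) and (F4), Lemma 3.2 applies to $(\tilde\mu,\tilde\theta,\tilde s)$. Thus every choice of minimizers has maximum bias at least $t$, and hence at least $B^+$. □

**Proof of Theorem 4.2.** By Theorem 4.1 it suffices to study feasible triples. As $\gamma+\lambda\to0$, we have $c\to1$ and
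$$
L_\mu(\zeta,s)\to h\big(s/\sqrt{1+\|\zeta\|^2}\big)
$$
uniformly in $(\mu,\zeta,s)$. The function $h$ is continuous and strictly decreasing. Hence, uniformly over feasible triples, $s\to s_0$, $\theta\to0$ and $\zeta^*\to0$, where $\zeta^*$ is a global minimizer of $L_\mu(\cdot,s)$.

As in the proof of Theorem 3.2, the Hessian of $L_\mu$ tends to $s_0^{-2}E\rho''(y/s_0)I_p$ on any shrinking neighborhood of $(0,s_0)$. Two integrations by parts identify this positive definite limit with $AI_p$. Since the gradient vanishes at $\zeta^*$,
$$
\|\zeta^*\|=\frac{1+o(1)}{A}\|\nabla L_\mu(0,s)\|,\qquad L_\mu(\theta,s)-L_\mu(\zeta^*,s)=\frac{A+o(1)}2\|\theta-\zeta^*\|^2. \tag{5.7}
$$
Moreover $\nabla L_\mu(0,s)=(c/s)\int\rho'(y/s)\,x\,dW$. For every unit vector $e$,
$$
\int|e^\top x|\,dW\le2\phi\big(\Phi^{-1}(1-\lambda/2)\big)=(1+o(1))\ell(\lambda).
$$
So $\|\zeta^*\|\le(m/A+o(1))\ell(\lambda)$. By (3.1), the difference of losses in (5.7) is at most $\gamma$. The triangle inequality now gives the upper bound in (4.1).

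For the lower bound, fix a small $\delta>0$ and a compact interval $Y$ of positive length on which $\rho'(y/s_0)/s_0>m-\delta$. Let $W$ be the restriction of $H_0$ to $\{y\in Y,\ x_1>a\}$, with $a$ chosen to give mass $\lambda$; take $W=0$ if $\lambda=0$. Then $\int x_1\,dW=(1+o(1))\ell(\lambda)$.

The function $s\mapsto\min_\zeta L_\mu(\zeta,s)$ is continuous near $s_0$ and converges uniformly to $h$. So it equals $b-\gamma$ at some $s$ tending to $s_0$. At this $s$, (5.7) gives
$$
\|\zeta^*\|\ge\{(m-\delta)/A-o(1)\}\ell(\lambda).
$$
Obtain $\theta$ by moving $\zeta^*$ radially outward through the distance $(1-\delta)\sqrt{2\gamma/A}$, in any direction if $\zeta^*=0$. The expansion in (5.7) shows that $(\mu,\theta,s)$ is eventually feasible. Finally let $\delta\to0$. □

**Proof of Theorem 4.3.** Write $P_a=2\Phi(a)-1$, $t=J(c,\gamma)>0$ and $\tau=\sqrt{1+t^2}$. Then
$$
P_q=1-\frac{b-\gamma}{c},\qquad P_{q/\tau}=\frac{1-b-\gamma}{c}. \tag{5.8}
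$$

(i) The case $\gamma\ge b/2$ is contained in Theorem 3.3. Let $b\le1/2$ and $c\le1$. Put $k=2M-D$ and $V=\bar\theta^\top x\sim N(0,t^2)$. It suffices to show $Ek(V)>0$, since then
$$
EM(V)>\frac{c-1+2\gamma}{2c}\ge\lambda.
$$
By (5.8) and $b\le1/2$,
$$
P_q+P_{q/\tau}\ge1. \tag{5.9}
$$
In particular $P_q\ge1/2$, so $q>0.67$.

On $[0,q]$ we have $k=D\ge0$. For $0<v<q$,
$$
k'(q+v)=\phi(v)\{1-2e^{-2q^2+2qv}+e^{-2q^2-2qv}\}.
$$
The factor in braces decreases in $v$. Thus $k\ge k_1:=\min\{k(q),k(2q)\}$ on $[q,2q]$. On $[2q,\infty)$ the function $k$ decreases. Therefore
$$
Ek(V)\ge\Pr(|V|>2q)\{k_1R(q/t)+k(\infty)\},\qquad R(a)=\frac{P_{2a}-P_a}{1-P_{2a}}. \tag{5.10}
$$
The function $R$ is increasing, because the normal hazard rate is increasing. Direct integration gives
$$
k(q)=P_q-\tfrac12P_{2q},\qquad k(2q)=\tfrac52P_q-2P_{2q}+\tfrac12P_{3q},\qquad k(\infty)=3P_q-2P_{2q}.
$$
Let $\eta=e^{-3q^2/2}$, which is below $0.52$ for $q\ge0.67$. The derivatives of the three right sides with respect to $q$ are at least $2\phi(q)$ times $1-\eta$, $\frac52-4\eta$ and $3-4\eta$, respectively. So all three increase on $[0.67,\infty)$.

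We use the following values, rounded to four decimals.

| $a$ | 0.4 | 0.55 | 0.67 | 0.75 | 0.8 | 1 | 1.34 | 1.5 | 1.6 | 2.01 | 2.4 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $P_a$ | .3108 | .4177 | .4971 | .5467 | .5763 | .6827 | .8198 | .8664 | .8904 | .9556 | .9836 |

- If $0.67\le q\le0.8$, then $k_1\ge0.08$ and $k(\infty)\ge-0.15$. By (5.9), $q/\tau>0.55$, so $(t/q)^2<0.55^{-2}-0.8^{-2}<0.75^{-2}$. Hence $R(q/t)>R(0.75)>2.3$.
- If $0.8\le q\le1$, then $k_1\ge0.13$ and $k(\infty)\ge-0.06$. By (5.9), $q/t>q/\tau>0.4$. Hence $R(q/t)>R(0.4)>0.6$.
- If $q\ge1$, then $k_1>0$, and $k(\infty)>0$ because $P_q>2/3$.

In each case (5.10) is positive, which proves (i).

For (ii) and (iii), suppose that $B=J$. Then $B^+=J$, so there is a feasible triple with $\theta=te_1$. Equality holds throughout (5.3). This forces $s=q$ and $\mu=cH_0$ on $E_1=\{|r_\theta|<q\}$. The inequality $L_\mu(0,q)\ge b-\gamma$ then forces $\mu=cH_0$ on $E_2=\{|y|\ge q\}$. Feasibility also requires
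$$
\mu(|r_\zeta|<q)\le1-b\qquad\text{for all }\zeta. \tag{5.11}
$$

(ii) As $c\to\infty$, (5.8) gives $q\to\infty$ and $q/t\to0$. The variable $y$ is the sum of $r_\theta/\tau^2$ and an independent $N(0,t^2/\tau^2)$ variable. So, conditionally on $E_1$, $y$ is bounded in probability and $x_1\to0$ in probability. Thus
$$
\Pr(|y-x_1|<q\mid E_1)\to1,\qquad\Pr(E_2\mid E_1)\to0 .
$$
Conditionally on $E_2$, $|y|-q\to0$ in probability, while $x_1$ is an independent standard normal variable. Thus $\Pr(|y-x_1|<q\mid E_2)\to1/2$. Since $\gamma<b/3$,
$$
\liminf\mu(|r_{e_1}|<q)\ge1-b-\gamma+\frac{b-\gamma}2>1-b,
$$
contrary to (5.11).

(iii) Here $P_q=5\gamma/(2c)\to0$ and $\lambda=P_q/5$. The deleted part $W$ is carried by $\{|y|<q\}$. Fix $\zeta$ with $\sqrt{1+\|\zeta\|^2}=8/7$. By (5.6) and (5.11),
$$
W(|r_\zeta|\ge q)\le P_q-P_{7q/8}=(\tfrac18+o(1))P_q .
$$
Also $W(|r_\zeta|<q)\le P_q\Pr(|\zeta^\top x|<2q)=o(P_q)$. Adding these gives $\frac15\le\frac18+o(1)$, a contradiction. □

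**Proof of Corollary 4.1.** For any $\rho$ and $b$, define $s$ and $\tau>1$ by
$$
(1-\gamma)h(s)=b-\gamma,\qquad(1-\gamma)h(s/\tau)=b. \tag{5.12}
$$
Apply Lemma 3.2 with $\mu=(1-\gamma)H_0$ and a scale slightly below $s$. This gives the contamination bound of Martin, Yohai and Zamar (1989), $B^2\ge\tau^2-1\ge2\log\tau$. Moreover,
$$
-vh'(v)=E[\rho(y/v)(y^2-1)]\le E(y^2-1)_+=2\phi(1). \tag{5.13}
$$
Hence $\gamma\le h(s/\tau)-h(s)\le2\phi(1)\log\tau$, and so $B^2\ge\gamma/\phi(1)$.

Conversely, take $\rho$ satisfying A4 and A5 and approximating the jump function, and let $b=E\rho(y)$. Then $A$ is arbitrarily close to $2\phi(1)$. Theorem 4.2 with $\lambda=\gamma$ gives $B^2\sim2\gamma/A$. This proves the first assertion.

Now let $\rho$ be the jump function, so that $-vh'(v)=2v\phi(v)$, and let $\gamma\le0.01$. If $b>0.8$, then (5.12) gives $h(s)>0.79$, so $s<0.27$. Since $2v\phi(v)<\phi(1)$ on $(0,0.27)$, the preceding argument gives $B^2\ge2\gamma/\phi(1)$.

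If $1/2\le b\le0.8$, then (5.8) shows that $q$ stays in a compact subset of $(0,\infty)$ and that $J^2=O(\gamma)$ uniformly. By (5.4) and the normal tail bound, the left side of (5.5) is $o(\gamma)$ uniformly. Together with Theorem 4.3(i), this shows that $B=J$ for all $b\le0.8$ once $\gamma$ is small. For these $b$, (5.8) reads
$$
h\big(q/\sqrt{1+B^2}\big)-h(q)=2\gamma .
$$
By (5.13), $B^2\ge2\gamma/\phi(1)$. The choice $b=h(1)+\gamma$ gives $q=1$ and $B^2\sim2\gamma/\phi(1)$. This proves the second assertion. □

## References

Ando, M. and Kimura, M. (2002a). A characterization of the neighborhoods defined by certain special capacities and their applications to bias-robustness of estimates. Technical Report NANZAN-TR-2001-01.

Ando, M. and Kimura, M. (2002b). The maximum asymptotic bias of S-estimates for regression over the neighborhoods defined by certain special capacities. Technical Report NANZAN-TR-2001-02. Journal version: *J. Multivariate Anal.* (2004).

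Ando, M. and Kimura, M. (2015). The maximum asymptotic bias of robust regression estimates over (c, γ)-contamination neighborhoods. Technical Report NANZAN-TR-2014-01.

Berrendero, J.R., Mendes, B.V.M. and Tyler, D.E. (2007). On the maximum bias functions of MM-estimates and constrained M-estimates of regression. *Ann. Statist.*, **35**, 13–40.

Berrendero, J.R. and Zamar, R.H. (2001). Maximum bias curves for robust regression with non-elliptical regressors. *Ann. Statist.*, **29**, 224–251.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.*, **39**, 42–47.

Martin, R.D., Yohai, V.J. and Zamar, R.H. (1989). Min-max bias robust regression. *Ann. Statist.*, **17**, 1608–1630.

Rieder, H. (1977). Least favorable pairs for special capacities. *Ann. Statist.*, **5**, 909–921.

Rousseeuw, P.J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.*, **79**, 871–880.

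Rousseeuw, P.J. and Yohai, V. (1984). Robust regression by means of S-estimators. *Robust and Nonlinear Time Series Analysis.* Lecture Notes in Statistics, **26**, 256–272. Springer, New York.

Yohai, V.J. and Zamar, R.H. (1993). A minimax-bias property of the least α-quantile estimates. *Ann. Statist.*, **21**, 1824–1842.
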